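# On the Best Linear Relaying Rate of the Alternative Relaying Diamond Channel with Conferencing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a Gaussian diamond channel whose two half-duplex relays alternate in equal time slots and are joined by two analog conferencing links. The relays are linear, with arbitrary block length and any number of conferencing rounds. When the conferencing links operate in both slots, the best linear relaying rate is determined to within an absolute constant for all six link SNRs. When each link operates in one slot, the same holds outside an explicit region. The rate is a piecewise rational function of the link capacities, and it is achieved by shaping the noise of one conferencing link with the help of the other. At high SNR, the amplify-and-forward scheme of Huang and Cui can be improved by a factor of three in the first case and two in the second. No linear scheme improves it by more.

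## I. Introduction

In the half-duplex diamond channel, two relays can keep both hops busy by taking turns: one listens to the source while the other transmits to the destination. Decode-and-forward (DF) rates for this alternative relaying mode were obtained in [2]. Using additional modes, DF comes within a constant gap of capacity [3].

Out-of-band conferencing between the relays was studied in [4] for simultaneous relaying, and by Huang and Cui [1] for alternative relaying. They showed that DF needs only one of the two conferencing links, whereas amplify-and-forward (AF) can benefit from both. In their AF scheme, each relay passes its received signal to the other and then transmits a scalar combination of the two signals. This leaves open how much more linear relays can achieve.

Linear processing of a single symbol in a network of Gaussian links goes back to Elias [5], who treated the bridge network and noisy feedback. Block linear relaying for one relay was studied in [6], bursty AF for parallel relays in [7], and scalar AF in general networks in [8]. A converse for all vector linear schemes was given in [9] for the degrees of freedom of the two-hop interference channel. We know of no matching bounds for block linear relays that exchange signals interactively.

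We keep the bandwidths of the two conferencing strategies of [1], but not their delay limits:

1. Strategy I: each conferencing link is active in one of every two slots.
2. Strategy II: each conferencing link is active in both slots.

The main contributions, all for linear relays and equal slots, are as follows.

1. We prove an upper bound for all block lengths, input covariances and numbers of rounds.
2. We achieve this bound to within an absolute constant. This holds for all signal-to-noise ratios (SNRs) under strategy II, and outside the region (2) under strategy I. The scheme builds on Schalkwijk–Kailath refinement [10] and on its frequency-domain form [11], [12].
3. With one-side conferencing, we show that plain AF routing is optimal to within a constant. With two-side conferencing, the largest high-SNR gain over the AF scheme of [1] is exactly a factor of two under strategy I and three under strategy II.

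Section II gives the model, and Section III the bounds and their consequences. Section IV evaluates them, and Section V concludes.

*Notation:* Logarithms are base 2, and $x^+=\max\{x,0\}$. For a matrix, $|A|$ is the determinant, $\|A\|$ the Frobenius norm and $A^\dagger$ the conjugate transpose. Gaussian vectors are circularly symmetric. Constants in $O(\cdot)$ do not depend on the SNRs or the block length.

## II. System Model

A frame has two slots of $n$ symbols. Relay $i$ listens in one slot and transmits in the other. The signals received by the relays and by the destination are
$$Y_i=X_i+N_i,\qquad Z_i=T_i+\widetilde N_i,\qquad i=1,2,$$
where $\mathbb E\|X_i\|^2\le n\gamma_i$ and $\mathbb E\|T_i\|^2\le n\widetilde\gamma_i$.

Each conferencing link carries $wn$ symbols per frame, with $w=1$ under strategy I and $w=2$ under strategy II. The *forward* link, from relay 1 to relay 2, has output $V$ and energy budget $wn\gamma_{12}$. The *reverse* link has output $B$ and budget $wn\gamma_{21}$. All six links add independent $\mathcal{CN}(0,1)$ noises. Their capacities per symbol are
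$$a_i=\log(1+\gamma_i),\quad b_i=\log(1+\widetilde\gamma_i),\quad c=\log(1+\gamma_{12}),\quad f=\log(1+\gamma_{21}).$$

In a *linear scheme*, the relays receive $Y_1,Y_2$ and then exchange their conferencing symbols in any fixed order. Each symbol is a linear function of everything its sender has received. Finally, $T_1$ is a linear function of $(Y_1,B)$, and $T_2$ is a linear function of $(Y_2,V)$. Interleaving many blocks implements any such order, at the cost of delay.

The resulting channel from $X=(X_1,X_2)$ to $Z=(Z_1,Z_2)$ is Gaussian, and all constraints are on second moments. Hence Gaussian inputs are optimal. We define
$$R_{\rm lin}=\sup \tfrac1n I(X;Z)$$
over all $n$, all linear schemes and all Gaussian $X$ that meet the constraints. The rate per channel use is $R_{\rm lin}/2$.

## III. Linear Relaying Rate

Label the relays so that $a_1\ge a_2$, and put
$$R_0=\min\{a_1,b_1\}+\min\{a_2,b_2\},\qquad L=\min\{a_2,b_1\},\qquad M=\max\{a_2,b_1\},$$
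$$p=\min\{a_1,b_2,\max\{c,f\}\},\qquad u=p-L-M,\qquad m=\min\{c,L\}.$$
The two direct AF paths achieve $R_0-O(1)$. The gain from conferencing will be
$$g=\begin{cases}0,&u\le -L,\\[1mm] (u+L)\min\left\{1,\ \dfrac{wf}{L},\ \dfrac{wc}{u+2L}\right\},&-L<u\le0,\\[3mm] \min\left\{u+L,\ u+wf,\ wc\,\dfrac{u+m}{u+2m}\right\},&u>0.\end{cases}\tag{1}$$
In the last two cases $a_1,b_2\ge p>M$, so $R_0=L+M$.

### A. Upper Bound

**Theorem 3.1.** *Under both strategies and for all SNRs, $R_{\rm lin}\le R_0+g+O(1)$.*

*Proof:* See Appendix A. ∎

### B. Achievable Rate

**Theorem 3.2.** *Under strategy II, $R_{\rm lin}\ge R_0+g-O(1)$ for all SNRs. The same holds under strategy I unless*
$$-L<u\le0\quad\text{and}\quad \min\{c,f\}<L<2\min\{c,f\}.\tag{2}$$
*In that region, $R_{\rm lin}\ge R_0+g/2-O(1)$.*

The scheme runs many scalar streams in parallel. We write $\langle t\rangle$ for a variable whose mean square, averaged over the streams, is $O(2^{-t})$. After scaling, a link of capacity $a$ delivers a variable $\langle t\rangle$ with error $\langle t+a\rangle$. If $a<1$, the estimate zero already does this.

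The following lemma concentrates the forward capacity on a fraction $\alpha$ of the dimensions.

**Lemma 3.1.** *Let $c\le f$, $0\le d\le f$, $\beta=2^{-d/2}$ and $0<\alpha\le1$. In each of at most $\alpha q$ independent streams, let relay 1 hold $y$ and $z$, and let relay 2 hold $\hat y$. Suppose that all three are $\langle0\rangle$ and that $\hat y-y=\langle d\rangle$. Let $\sigma=0$, or let $\sigma>0$ with*
$$d+c\le f,\qquad \alpha\sigma\le(1-\alpha)(c-c_0),\tag{3}$$
*where $c_0$ is a sufficiently large constant depending only on the constants in these hypotheses.*

*For large $q$, using each conferencing link $q$ times, relay 1 can obtain $U$ and relay 2 can obtain $t$ in each stream, where*
$$U=\hat y-y+\langle d+c\rangle+\langle f\rangle,\qquad t=y+\beta z+sU+\langle f\rangle.$$
*Here $s$ is a known coefficient with $|s|^2=O(2^{-\sigma})$. If $z=0$, relay 2 also obtains*
$$t'=y+\langle d+c+\sigma\rangle+\langle f\rangle.$$

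*Proof:* See Appendix B. ∎

*Proof of Theorem 3.2:* Assume $p>M$, since otherwise $g=0$.

We use $k=\lfloor\kappa n\rfloor$ streams, each occupying one symbol of every wireless link. A stream carries two independent standard Gaussian symbols $G,G'$, which the destination will estimate with errors $\langle p\rangle$ and $\langle r\rangle$. The other $n-k$ symbols use the direct paths.

Estimating independent standard Gaussians with mean square errors $\delta_i$ conveys at least $\sum_i\log(1/\delta_i)$ bits. By Jensen's inequality, the rate for large $n$ is therefore at least
$$L+M+\kappa(u+r)-O(1).\tag{4}$$
The source always sends $G$ to relay 1, which obtains $y_1=G+\langle a_1\rangle$. Let $y_2$ be the scaled signal received by relay 2.

**Case 1: $c\le f$.** Here $f\ge p$. Choose $r=m$ if $u>0$, and $r=L$ otherwise. Set
$$\chi=u+2r,\qquad \kappa=\min\{1,wc/\chi\}.$$
Then $\kappa(u+r)\ge g$. This is immediate from (1) unless $u>0$ and $\kappa=1$. In that case $2c\ge u+2m$ forces $m=L$, and the claim follows again.

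A stream has $j\in\{1,2\}$ symbols in each conferencing direction, of which $j-1$ are used outside Lemma 3.1. We apply the lemma with
$$q=wn-(j-1)k,\qquad \alpha=\frac{\kappa}{w-(j-1)\kappa},\qquad \sigma=(\chi-jc)^+.$$
This requires $j\kappa\le w$.

If $\sigma>0$, then $\kappa\chi\le wc$ gives $\kappa\sigma\le(w-j\kappa)c$. Multiplying $\kappa$ by $(1-c_0/c)^+$ then secures the second condition in (3). This reduces (4) by at most $wc_0$, because $\kappa(u+r)\le wc$. Also, $d+c+\sigma\le p\le f$ in each subcase below whenever $\sigma>0$, which gives the first condition.

(a) *$r=\min\{b_1,c\}$.* Take $j=1$ and $d=a_2-r$. The source sends $G+2^{-d/2}G'$ to relay 2. Apply the lemma with $(y,z,\hat y)=(y_1,0,y_2)$.

Then $2^{d/2}U=G'+\langle r\rangle$. Relay 1 delivers $U$ with error $\langle d+b_1\rangle$, which conveys $G'$. If $c>b_1$, relay 2 transmits $t'$. Otherwise it transmits $t$, and the destination subtracts $s$ times its estimate of $U$. In both cases the error in $G$ is $\langle p\rangle$, since
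$$d+\sigma+\max\{b_1,c\}=L+M+c+\sigma-2r\ge p.$$

(b) *$r=a_2<\min\{b_1,c\}$.* Take $j=1$ and $d=0$. The source sends $G'$ to relay 2. Apply the lemma with $(y,z,\hat y)=(0,y_1,2^{-(c-r)/2}y_2)$.

Then $2^{(c-r)/2}U=G'+\langle r\rangle$. The relays transmit $U$ and $t$. The same subtraction gives $G$ with error $\langle p\rangle+\langle c-r+b_1+\sigma\rangle=\langle p\rangle$.

In the remaining two subcases, $u\le0$ and $r=L>c$, and we take $j=2$.

(c) *$b_1=L$.* The source sends $G+2^{-(M-L)/2}G'$ to relay 2, which feeds $y_2$ back. Relay 1 subtracts $y_1$ and rescales, obtaining $\xi=G'+\langle L\rangle$. It sends $\xi$ to the destination and to relay 2.

Relay 2 subtracts $2^{-(M-L)/2}$ times its estimate of $\xi$ from $y_2$. This gives $\hat y=y_1+\langle d\rangle$ with $d=M-L+c$. The lemma, with $y=y_1$ and $z=0$, gives $t'=y_1+\langle p\rangle$, which relay 2 transmits.

(d) *$a_2=L<b_1$.* The source sends $G'$ to relay 2, and relay 1 forwards $y_1$ to relay 2. The lemma, with $d=c$, $y=y_1$ and $z=0$, gives $t'=y_1+\langle\chi\rangle$, where $\chi=p-M+L$.

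Relay 2 sends $t''=t'+2^{-(p-M)/2}y_2$ to the destination and to relay 1. Relay 1 subtracts $y_1$ and rescales, obtaining $\xi=G'+\langle L\rangle$. It delivers $\xi$ with error $\langle M\rangle$. The destination's estimate of $t''-2^{-(p-M)/2}\xi$ is then $G+\langle p\rangle$.

**Case 2: $c>f$.** Here $c\ge p$. Choose $(\kappa,r)=(1,\min\{L,wf\})$ if $u>0$, and $(\kappa,r)=(\min\{1,wf/L\},L)$ otherwise. Then $\kappa(u+r)\ge g$ and $\kappa r\le wf$.

The symbol $G$ passes through relay 1 and then relay 2, and arrives with error $\langle p\rangle$. The source sends $G'$ to relay 2, which sends $y_2$ to relay 1 for delivery. This suffices if $r\le f$.

If $r>f$, refine the estimate of $y_2$ by Lemma 3.1 with the relays exchanged. Take $d=f$, $j=2$ and $\sigma=(r-2f)^+$, which gives error $\langle r\rangle$. If $\sigma>0$, then $2f\le r\le c$ and $u\le0$. Reducing $\kappa$ as in Case 1 therefore secures (3) at a cost of at most $wc_0$.

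It remains to check $2\kappa\le w$ when $j=2$. This is automatic for $w=2$. For $w=1$, we used $j=2$ only when $u\le0$ and $\min\{c,f\}<L$, and then $\kappa\le\min\{c,f\}/L$. Outside (2), this is at most $1/2$. Inside (2), replace $\kappa$ by $\min\{\kappa,1/2\}$. ∎

### C. Comparison with One-Side Conferencing and AF

**Proposition 3.1.** *Under either strategy, the best linear rate with one-side conferencing is*
$$\max\{R_0,\ \min\{a_1,c,b_2\}\}+O(1).$$

*Proof:* Put $f=0$ or $c=0$ in Theorem 3.1. The bound is met either by the two direct paths or by the single path through both relays. ∎

Let $R_{\rm AF}$ be the best value of $I(X;Z)/n$ for the relay operations of [1]. Each relay sends the other a scaled copy of its received signal, twice under strategy II, and then transmits a scalar combination.

**Proposition 3.2.** *For all SNRs, $R_{\rm lin}\le(w+1)R_{\rm AF}+O(1)$. The factor $w+1$ cannot be reduced.*

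*Proof:* Both routes in Proposition 3.1 are special cases of the AF scheme. Since $g\le w\min\{a_1,c,b_2\}$, Theorem 3.1 gives the inequality.

For sharpness, take $b_1=0$, $a_2=c=\ell$ and $a_1=b_2=f=3\ell$. The two theorems give $R_{\rm lin}=(w+1)\ell+O(1)$. In the AF scheme, the reverse link affects only $T_1$, which is zero here. Proposition 3.1 therefore gives $R_{\rm AF}\le\ell+O(1)$. ∎

*Remark 3.1:* The AF rate expression printed in [1] can exceed $R_{\rm AF}$. Its first denominator omits the noise forwarded with the conferenced signal. Take $\widetilde\gamma_1=0$, $\gamma_1=\widetilde\gamma_2=P^3$ and $\gamma_2=\gamma_{12}=P$, with the combining coefficients $|a_{22}|^2=4|a_{12}|^2=P^{-3}$ of [1]. The expression gives $2\log P-O(1)$ in our normalization, whereas Proposition 3.1 allows only $\log P+O(1)$.

*Remark 3.2:* Unbounded block length is necessary. Take $w=1$, $a_2=b_1=c=\ell$ and $a_1=b_2=f=(2+\theta)\ell$, with $\theta>0$ irrational. By (9), the gain at block length $n$ is at most
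$$\ell\max_{k\in\{0,\dots,n\}}\min\left\{1-\frac kn,\ \frac{1+\theta k/n}{2}\right\}+O(1).$$
For each fixed $n$, the coefficient of $\ell$ is strictly below $g/\ell=(1+\theta)/(2+\theta)$.

## IV. Numerical Results

Table I evaluates the results when all capacities are multiplied by $\ell\to\infty$. The DF rate with equal slots is the maximum flow
$$\min\{a_1+a_2,\ b_1+b_2,\ a_2+b_1+wc,\ a_1+b_2+wf\}.$$
No row lies in (2). In every row, the reverse link is useless for DF but raises the linear rate. Strategy II raises it further, which repetition of conferencing symbols would not do.

**Table I.** Limiting rates divided by $\ell$.

| $(a_1,a_2,b_1,b_2,c,f)$ | Linear, one-side | Linear, I | Linear, II | DF, I | DF, II |
|---|---|---|---|---|---|
| (3,1,0,3,1,3) | 1 | 2 | 3 | 2 | 3 |
| (3,1,1,3,1,3) | 2 | 8/3 | 10/3 | 3 | 4 |
| (3,2,2,3,1,3) | 4 | 13/3 | 14/3 | 5 | 5 |
| (5,3,3,5,5,1) | 6 | 20/3 | 22/3 | 8 | 8 |

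## V. Conclusion

For alternative relaying with equal slots, the best linear rate is $R_0+g$ to within an absolute constant. This holds for all SNRs under strategy II, and outside (2) under strategy I. Inside (2), the strategy I gain is only shown to lie between $g/2$ and $g$, up to a constant. We have not computed the value of the constant.

## Appendix A: Proof of Theorem 3.1

Fix a scheme and put $\mathcal I=I(X;Z)$. Write $x\lesssim y$ for $x\le y+O(n)$.

Normalize entropy so that $h$ is the log-determinant of the covariance. Each link output contains a unit noise independent of the past. By the chain rule in time order, $h(Y_2,V|X)\ge0$ and $h(B|X,Y_1)\ge0$. The energy constraints then give
$$I(X;Y_2,V)\le na_2+wnc,\qquad I(X;B|Y_1)\le wnf.\tag{5}$$

Write $X$ as a linear function of a standard Gaussian vector $G=(G_1,G_2)\in\mathbb C^n\times\mathbb C^n$, with $X_1$ depending only on $G_1$. Whitening the noise puts an observation $O$ in the form $F_OG+N$. With $J_O=F_O^\dagger F_O$,
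$$\operatorname{Cov}(G|O)=(\mathbf I+J_O)^{-1},\qquad I(X;O)=\log|\mathbf I+J_O|.$$
The *levels* of a positive definite matrix are the logarithms of its eigenvalues, in decreasing order. Let $e_1,\dots,e_{2n}$ be the levels of $\mathbf I+J_Z$, so that $\mathcal I=\sum_ie_i$. We use three facts.

**(F1)** Let $t\ge0$, $Q\succeq0$ and $\operatorname{tr}Q=O(n2^t)$. Then $\log|\mathbf I+2^{-t}Q|=O(n)$. Hence $\log|A+Q|\lesssim\log|A|$ whenever $A\succeq2^t\mathbf I$. Also, the levels of $\mathbf I+Q$ exceed $t$ by $O(n)$ in total, and $\log|\mathbf I+Q|\lesssim t\operatorname{rank}Q$.

**(F2)** Adding an observation $O'$ to $O$ gives
$$\mathbf I+J_{O,O'}=(\mathbf I+J_O)^{1/2}(\mathbf I+Q)(\mathbf I+J_O)^{1/2},$$
where $Q\succeq0$, $\operatorname{rank}Q\le\dim O'$ and $I(X;O'|O)=\log|\mathbf I+Q|$. If $O'=T+N$ with fresh unit noise, then $\operatorname{tr}Q\le\operatorname{tr}\operatorname{Cov}(T|O)$. Indeed, $\operatorname{tr}Q=\operatorname{tr}\,\Sigma^{-1}(\operatorname{Cov}(O'|O)-\Sigma)$, where $\Sigma=\operatorname{Cov}(O'|X,O)\succeq\mathbf I$.

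**(F3)** If $X_2$ enters $O$ only through $Y_2$, its coefficient matrix in the whitened observation is a contraction, because the same matrix multiplies $N_2$. The $G_2$ columns of $F_O$ therefore have total squared norm at most $n\gamma_2$.

**Lemma A.1.** *We have $\operatorname{tr}J_Z=O(n2^{\min\{a_1,\max\{p,M\}\}})$ and $\sum_{i>n}(e_i-\min\{L,b_2\})^+\lesssim0$.*

*Proof:* Let $x_e$ be the input of link $e$ when the source sends $X$ and all noises vanish. Fix a cut. Run the network with source input zero, with noise $x_e$ on links leaving the source side and noise $-x_e$ on links entering it.

By induction in time, the source side sees only zeros, and the other side sees the original noiseless run. The map from all noises to the whitened output is a contraction. Hence $\operatorname{tr}J_Z$ is at most the total energy crossing the cut in either direction. The cuts around the source, around the destination, and around the source together with relay 1 give
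$$\operatorname{tr}J_Z\le n\min\{\gamma_1+\gamma_2,\ \widetilde\gamma_1+\widetilde\gamma_2,\ \gamma_2+\widetilde\gamma_1+w\gamma_{12}+w\gamma_{21}\}.$$

The $n$ smallest eigenvalues of $J_Z$ sum to at most $n\gamma_2$, by (F3). They also sum to at most $n\widetilde\gamma_i$ for each $i$, since $J_Z-J_{Z_i}$ has rank at most $n$. Now apply (F1). ∎

If $p\le M$, the lemma gives $\mathcal I\lesssim n(L+M)$ and $\mathcal I\lesssim n(a_1+b_2)$. Also $\mathcal I\le n\min\{a_1+a_2,b_1+b_2\}$. The least of these four bounds is $nR_0$, as required.

From now on assume $p>M$, and put $E=\mathcal I-n(L+M)$. Lemma A.1 gives
$$\sum_i(e_i-p)^+\lesssim0,\qquad \sum_{i>n}(e_i-L)^+\lesssim0,\qquad E\lesssim n(u+L).\tag{6}$$

**Lemma A.2.** *If $u>0$, then $E\lesssim n(u+wf)$. If $u\le0$, then $E\lesssim wnf(u+L)/L$.*

*Proof:* Whiten $Z$ triangularly, with $Z_1$ first. Let $F_{ij}$ be the block of $F_Z$ from $G_j$ to the $i$th output. By (F2), (F3) and Lemma A.1,
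$$\|F_{11}\|^2\le n2^{b_1},\quad\|F_{22}\|^2\le n2^{a_2},\quad\|F_{12}\|^2\le n2^L,\quad\|F_{21}\|^2=O(n2^p).$$
The function $\phi(t)=\log|\mathbf I+2^tF_{12}^\dagger F_{12}|$ is convex, and $\phi(-L)\lesssim0$. By (5), $\phi(0)=I(G_2;Z_1|G_1)\le wnf$.

Put $v=(-u)^+$. Multiply the first block column of $F_Z$ by $2^{-(p-a_2)/2}$, and the second block row by $2^{-(a_2-v)/2}$. Both factors are at most one, so $\log|\mathbf I+F_Z^\dagger F_Z|$ falls by at most $n(p-v)$. The block $F_{12}$ is unchanged, and the other three now have squared norm $O(n2^v)$. By (F1),
$$\mathcal I\lesssim n(p-v)+2nv+\phi(-v).$$
For $u>0$, this is the claim. For $u\le0$, it reads $E\lesssim\phi(u)$, and convexity on $[-L,0]$ completes the proof. ∎

The next lemma accounts for information that relay 2 learns but cannot fit into its $n$ output symbols.

**Lemma A.3.** *There is an integer $k\in[0,n]$ such that $E\lesssim k(u+L)$ and, for all $\tau\ge0$,*
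$$\mathcal I+\sum_i\min\{e_i,\tau\}\lesssim(2n-k)(L+M)+k\tau+wnc.\tag{7}$$

*Proof:* Whiten $Z_2$ alone to the form $AX_1+CX_2+N$, with $\operatorname{Cov}(AX_1)$ diagonal. By (F3), $C$ is a contraction. Let $D$ consist of the $k$ coordinates of $AX_1$ whose variance exceeds $2^{a_2}$, and put $\lambda=\log|\mathbf I+\operatorname{Cov}D|$. By (F1),
$$\mathcal I\le I(X;Z_2)+nb_1\lesssim\lambda+(n-k)a_2+nb_1.$$

Subtracting $CY_2$ from the whitened $Z_2$ reveals $D$ in independent noise of covariance at most $4\mathbf I$. Hence $\lambda\lesssim I(D;Y_2,Z_2)$, and (5) gives
$$I(X;Y_2,Z_2|D)\lesssim na_2+wnc-\lambda.$$

Given $(X_1,Y_2)$, the output $Z$ is independent of $X_2$. Given $D$, the vector $X_1$ has at most $n-k$ dimensions. Applying (F2) and (F1) to this conditional source,
$$I(X;Z_1|Y_2,Z_2,D)=I(X_1;Z_1|Y_2,Z_2,D)\lesssim(n-k)b_1.$$
The three displays add to $\mathcal I+I(X;Z|D)\lesssim(2n-k)(L+M)+wnc$. Conditioning on $D$ compresses $J_Z$ to a subspace of codimension $k$. By interlacing, $I(X;Z|D)\ge\sum_{i>k}e_i$, which proves (7).

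For the other bound, let $O$ be the remaining $n-k$ coordinates of the whitened $Z_2$. Their signal energy is $O(n2^{a_2})$, so $I(X;O)\lesssim(n-k)a_2$. Apply (F2) with $O'=Z_1$, and let $\Pi$ be a rank-$n$ projection whose range contains that of $Q$. Let $e_i'$ be the levels of
$$(\mathbf I+J_O)^{1/2}(\mathbf I+Q+2^{b_1}\Pi)(\mathbf I+J_O)^{1/2}.$$
They are nonnegative, with $e'_n\ge b_1$ and $\sum_ie_i'\lesssim(n-k)a_2+nb_1$.

Only $k$ observations were omitted, so $e_{i+k}\le e_i'$. Thus the $e_i$ with $k<i\le n$ or $i>n+k$ sum to at most $\sum_ie_i'-kb_1\lesssim(n-k)(L+M)$. By (6), the others sum to at most $k(p+L)+O(n)$. Hence $E\lesssim k(u+L)$. ∎

The last lemma uses the limited number of reverse symbols.

**Lemma A.4.** *If $u>0$, there is an integer $k\in[0,n]$ such that*
$$\sum_i(e_i-L-M)^+\lesssim ku,\qquad E+km\lesssim wnc.$$

*Proof:* Regard $\bar X=(Y_1,X_2)$ as the source. Since $X-\bar X-Z$ is a Markov chain, $\operatorname{Cov}(Z|\bar X)\preceq\operatorname{Cov}(Z|X)$. This change can therefore only raise the levels. In this proof $G=(G_1,G_2)$ represents $\bar X$, and $G_1$ is the whitened $Y_1$.

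Let $U$ be the whitened version of $B-\mathbb E[B|Y_1]$. Then $(G_1,U)$ is a standard Gaussian vector spanning all that relay 1 knows. Give the destination $W=(W_1,W_2)$, where
$$W_1=2^{m/2}G_1+N',\qquad W_2=2^{m/2}U+N''$$
with fresh unit noises. Conditioning on $W$ divides the covariance of every signal sent by relay 1 by $1+2^m$.

Whiten $(W_2,Z_2)$ triangularly, with $W_2$ first. Since $W_2$ is independent of $G_1$, the block rows are $(0,F_{12})$ and $(F_{21},F_{22})$. By (F3), $\|F_{12}\|^2+\|F_{22}\|^2\le n\gamma_2$. Let $k$ be the number of eigenvalues of $F_{21}F_{21}^\dagger$ above $2^{a_2+m}$.

*First inequality.* The matrix $\mathbf I+J_{W,Z_2}$ is dominated by the sum of two positive semidefinite matrices, one of rank $k$ and one of trace $O(n2^{a_2+m})$. Its levels after the first $k$ therefore exceed $a_2+m$ by $O(n)$ in total.

Adding $Z_1$ gives, in (F2), a matrix $Q$ with $\operatorname{tr}Q\le n2^{b_1-m}$. Now
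$$\mathbf I+Q\preceq2^{b_1-m}(\mathbf I+2^{m-b_1}Q).$$
So each level rises by at most $b_1-m$, apart from nonnegative increments totalling $O(n)$. Hence $\sum_{i>k}(e_i-L-M)^+\lesssim0$. By (6), the first $k$ terms contribute at most $ku+O(n)$.

*Second inequality.* Put $K=\operatorname{Cov}(G_2|W_2)$ and
$$S_1=\frac{F_{21}F_{21}^\dagger}{1+2^m},\qquad S_2=F_{22}KF_{22}^\dagger.$$
The pair $(G_1,W_1)$ is independent of $(G_2,W_2)$, and $I(\bar X;Z_1|W,Z_2)\lesssim n(b_1-m)$. The chain rule gives
$$\mathcal I\lesssim nb_1+I(\bar X;W_2)+\log|\mathbf I+S_1+S_2|.\tag{8}$$

Let $W_3$ be an observation of $G_2$ in fresh noise, chosen so that $\operatorname{Cov}(G_2|W_2,W_3)=2^{-m}K$. We claim that
$$\log|\mathbf I+S_1+S_2|\lesssim(n-k)m+\log|\mathbf I+S_1+2^{-m}S_2|=(n-k)m+I(\bar X;Z_2|W,W_3).$$
To see this, factor both determinants into the block on the top $k$ eigenvectors of $S_1$ and its Schur complement. On that block $S_1\succeq2^{a_2-1}\mathbf I$, while $\operatorname{tr}S_2\le n2^{a_2}$. The two block log-determinants thus differ by $O(n)$. The first matrix is at most $2^m$ times the second, and so is its Schur complement. This contributes at most $(n-k)m$.

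Finally, $Z_2$ is a noisy function of $(Y_2,V)$, so
$$I(\bar X;W_2)+I(\bar X;Z_2|W,W_3)\le h(W_2)+h(Y_2|W,W_3)+h(V|W)-h(Y_2,V,W_2|\bar X).$$
The four terms are bounded as follows.

- $h(W_2)\lesssim wnm$, since $W_2$ has $wn$ coordinates.
- $h(Y_2|W,W_3)\lesssim n(a_2-m)$, since $\operatorname{Cov}(G|W,W_3)\preceq2^{-m}\mathbf I$.
- $h(V|W)\lesssim wn(c-m)$, since the forward inputs are sent by relay 1.
- $h(Y_2,V,W_2|\bar X)\ge0$, by the fresh noises.

Substitution in (8) gives $\mathcal I\lesssim n(a_2+b_1)+wnc-km$. ∎

*Completion of the proof.* By (6) and Lemma A.2, only the terms of (1) that contain $c$ remain.

If $u\le0$, take $\tau=p$ in Lemma A.3 and use (6). This gives $2E-ku\lesssim wnc$ and $E\lesssim k(u+L)$. Add these with weights $u+L$ and $-u$, and divide by $u+2L$. The result is $E\lesssim wnc(u+L)/(u+2L)$.

If $u>0$, take $\tau=L+M$ in (7), so that its $k$ cancels. With the integer $k$ of Lemma A.4,
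$$2E\lesssim wnc+ku,\qquad E+km\lesssim wnc.\tag{9}$$
Add these with weights $m$ and $u$, and divide by $u+2m$. The result is $E\lesssim wnc(u+m)/(u+2m)$.

In both cases the divisor is at least the sum of the weights, so the error remains $O(n)$. ∎

## Appendix B: Proof of Lemma 3.1

If $\sigma<2$, take $s=1$ and use one symbol in each direction per stream. When $z=0$, relay 2 sends $t=\hat y$. Relay 1 subtracts $y$ to obtain $U=\langle d\rangle$ and returns it. Relay 2 subtracts its estimate of $U$ from $t$ to obtain $t'$. For general $z$, relay 1 first sends $z$, which arrives as $v$. Relay 2 returns $t=\hat y+\beta v$, and relay 1 subtracts $y+\beta z$.

Now let $\sigma\ge2$. By (3), $\alpha<1$ and $c'=c-c_0>0$.

*The filter.* On the unit circle, let $\psi=-\sigma$ on a closed arc of normalized length $\alpha$, and $\psi=c'+1$ elsewhere. By (3), $\psi$ has positive mean. Approximating from below and scaling down gives a positive trigonometric polynomial $\Phi\le2^\psi$ whose logarithm has mean zero.

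By the Fejér–Riesz theorem, $\Phi=|S|^2$ on the circle for a polynomial $S$ with no zeros in the unit disc. Jensen's formula gives $|S(0)|=1$, and we take $S(0)=1$. Thus $S-1$ is a strictly causal filter of finite length.

*The exchange.* Assign the streams to frequencies of the $q$-point discrete Fourier transform in the arc, which we take to start at frequency zero. Set $y,z,\hat y$ to zero at the other frequencies, and pass to the time domain. Scale the forward and reverse links so that they add noises $\nu$ and $\eta$, of variances $2^{c_0-c}$ and $2^{c_0-f}$.

At each time, relay 1 sends the current entry of
$$x=z+(S-1)U/\beta.$$
Relay 2 receives $v=x+\nu$ and returns $t=\hat y+\beta v$. Relay 1 then computes the current entry of
$$U=t+\eta-\beta x-y=\hat y-y+\beta\nu+\eta.$$
This is causal, and $U$ does not depend on the filter.

*The errors.* Suppose first that $S$ acts by circular convolution. At the frequency of a stream it multiplies by a number $s$ with $|s|^2\le2^{-\sigma}\le1/4$. Hence $t=y+\beta z+sU-\eta$. If $z=0$, then
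$$t':=t-\frac{s}{s-1}\beta v=y-\eta-\frac{s}{s-1}\beta\nu.$$
These are the stated forms.

*The powers.* Since $d+c\le f$, the variance of $\nu+\eta/\beta$ is at most $2^{1-c'}$. At stream frequencies, $|S-1|\le3/2$. At the other frequencies, $|S-1|^2\le6\cdot2^{c'}$ and $U/\beta$ contains only this noise. So $x$, $v$ and $t$ have average power bounded by a constant independent of $c_0$. For $c_0\ge1$, both scaled links permit average power at least $2^{c_0-1}$. A large $c_0$ therefore meets the constraints with room to spare.

Causal and circular convolution differ in a number of matrix entries that does not depend on $q$. For fixed SNRs, the resulting perturbation has bounded total energy. Its effect on the average powers and errors vanishes as $q\to\infty$. ∎
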